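# Maximizing Agreements with One-Sided Error Is Hard for Monomials and Every Locally Small Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heuristic learning model of Pitt and Valiant, a learner for monomials must reject the negative examples and accept nearly as many positive examples as the best monomial that does so. Bshouty and Burroughs proved NP-hardness for several particular hypothesis classes. For general hypothesis classes they assumed that DNF is not PAC-learnable. We prove a general result under the assumption ZPP ≠ NP. It holds for every *locally small* hypothesis class, meaning one with few distinct restrictions to each set of variables. Examples are all projection-closed classes of polynomial VC-dimension, such as polynomial threshold functions of any fixed degree, and threshold networks with $2^{(\log n)^{0.99}}$ gates. If the best monomial accepts $\mathrm{opt}$ positive examples, then for all constants $c,\gamma>0$ it is hard to find such a hypothesis that accepts $n^{-c}\,\mathrm{opt}^{\gamma}$ positive examples and no negative one. The exponent is optimal, and allowing a union of polynomially many such hypotheses does not help.

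**Keywords:** maximizing agreements, heuristic learning, reliable learning, agnostic learning, monomials, approximation

## 1. Introduction

When no simple rule explains all the data, one can still look for a rule that makes no false positive errors and explains many of the positive examples. Pitt and Valiant (1988) called this heuristic learning. It is now also known as reliable agnostic learning (Kalai, Kanade, & Mansour, 2012).

An *$\alpha$-heuristic NFP (No False Positives) learner* for a class $C$ by a class $H$ draws positive and negative examples from arbitrary distributions $\mathcal D^+$ and $\mathcal D^-$ on $\{0,1\}^n$. It runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it outputs $h\in H$ such that

$$\Pr_{\mathcal D^-}[h=1]<\epsilon\qquad\text{and}\qquad \Pr_{\mathcal D^+}[h=1]\ge\alpha\Pr_{\mathcal D^+}[f=1]-\epsilon$$

for every $f\in C$ with $\Pr_{\mathcal D^-}[f=1]=0$.

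Bshouty and Burroughs (2005) studied this model through an optimization problem, *maximum positive agreement*. Given multisets $\mathcal P$ and $\mathcal N$ of positive and negative examples, let $\mathrm{TP}(h)$ and $\mathrm{FP}(h)$ count the members of $\mathcal P$ and of $\mathcal N$, respectively, that $h$ accepts.

**$\alpha$-Approximation of $C/H$-MPA**

**Input:** Multisets $\mathcal P$ and $\mathcal N$ of points of $\{0,1\}^n$.

**Output:** $h\in H$ with $\mathrm{FP}(h)=0$ and $\mathrm{TP}(h)\ge\alpha\cdot\mathrm{opt}$, where $\mathrm{opt}=\max\{\mathrm{TP}(f)\mid f\in C,\ \mathrm{FP}(f)=0\}$.

Exchanging the two labels gives *maximum negative agreement*, $C/H$-MNA.

The learner is free to choose $H$, and the choice matters. For example, MNA for $k$-term DNF is NP-hard when $H$ is $k$-term DNF and $k\ge2$, but it is in P when $H$ is $k$-CNF. A hardness proof for one hypothesis class therefore leaves open whether a richer class would work. For Monomial$/H$-MPA, we rule out a large family of hypothesis classes with one argument. It uses only a bound on the number of restrictions of the hypotheses.

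### 1.1. Concept classes

We use the classes Monomial, Clause, Halfspace, Decision List, XOR, $k$-CNF, $k$-DNF, $k$-term DNF, $k$-clause CNF, $k$-term MP (the XOR of $k$ monomials) and $\cap^k$Halfspace, as in Bshouty and Burroughs (2005). Here $k$ is a constant, and each class contains the constant functions. We write $H_n$ for the members of $H$ on $n$ variables. Hypotheses output by an algorithm must be evaluable in polynomial time. Logarithms are base 2.

**Definition 1.** Let $d\ge1$ be an integer and let $0<\beta<1$. A class $H$ is *$(d,\beta)$-locally small* if the following holds for all sufficiently large $n$. For every set of $v\ge1$ variables, and every assignment to the other $n-v$ variables, the members of $H_n$ have at most

$$2^{\,v^dR(n)},\qquad\text{where } R(n)=2^{(\log n)^\beta},$$

distinct restrictions under that assignment. A class is *locally small* if this holds for some $d$ and $\beta$.

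All the classes above are locally small. By Lemma 4, so are degree-$k$ polynomial threshold functions, $k$-decision lists, read-$k$ formulas, and solution sets of systems of degree-$k$ equations over a fixed finite field. So are circuits of any depth with $2^{(\log n)^\beta}$ gates of these kinds, with unbounded fan-in and arbitrary weights.

### 1.2. Previous results

*Particular hypothesis classes.* The reduction of Pitt and Valiant (1988), combined with Håstad (1996), shows that Monomial/Monomial-MPA is hard to approximate within $n^{\gamma-1}$ or $|\mathcal P|^{\gamma-1}$. Amaldi and Kann (1995) treated halfspaces. Bshouty and Burroughs (2005) treated decision lists, balls, $k$-term DNF and intersections of $k$ halfspaces. Alekhnovich et al. (2008) proved that learning DNF by unions of halfspaces is NP-hard.

With two-sided error, it is NP-hard to weakly learn a noisy monomial by a bounded-width CNF (Khot & Saket, 2008), by a halfspace (Feldman et al., 2012), or by a function of a constant number of halfspaces (Ghoshal & Saket, 2021). Bhattacharyya, Ghoshal, and Saket (2018) handled polynomial threshold hypotheses when the target is a halfspace over the reals. Each of these proofs uses the form of its hypotheses.

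*General hypothesis classes.* Theorem 10 of Bshouty and Burroughs (2005) excludes an $n^{-c}|\mathcal P|^{\gamma-1}$-approximation of Monomial$/H$-MPA for any class $H$ of polynomial-size hypotheses, provided that DNF is not PAC-learnable. That assumption follows from assumptions about random $k$-SAT (Daniely & Shalev-Shwartz, 2016) or subexponential hardness of learning with errors (Vardi, 2026). It is not known to follow from RP ≠ NP, and Applebaum, Barak, and Xiao (2008) describe obstacles to such a proof.

The closest earlier technique is that of Hirahara (2022). He proved NP-hardness of learning by arbitrary programs whose length exceeds that of the target by a factor $n^{o(1)}$. Cavalar et al. (2026) obtained larger gaps for monotone circuits under the exponential time hypothesis.

### 1.3. Our results

Our main result is the following gap theorem.

**Theorem 2.** *For all $d$ and $\beta$ there is a constant $a$ with the following property. Let $H$ be $(d,\beta)$-locally small and let $0<\gamma<1$. There is a randomized polynomial-time algorithm that maps each sufficiently long Boolean formula $\varphi$ to an integer $m\ge2$ and multisets $\mathcal P,\mathcal N$ over $n$ variables, with $n\le m^\gamma$ and $|\mathcal P|+|\mathcal N|\le m^a$, such that:*

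1. *If $\varphi$ is satisfiable, then there is always a monotone monomial $f$ with $\mathrm{FP}(f)=0$ and $\mathrm{TP}(f)\ge m$.*
2. *If $\varphi$ is unsatisfiable, then with probability at least $2/3$, every $h\in H_n$ satisfies*
$$\mathrm{TP}(h)\le m^\gamma+\mathrm{FP}(h)/m .$$

In the second case, a hypothesis that accepts at least $2m^\gamma$ positive examples must accept at least $m/2$ negative examples for each of them. Thus the gap survives even if many false positives are allowed.

**Theorem 3.** *Let Monomial $\subseteq C\subseteq H$, where $H$ is $(d,\beta)$-locally small. There is an $\eta>0$, depending only on $d$ and $\beta$, such that the following holds unless ZPP = NP. For all constants $c,\gamma>0$, the problem $C/H$-MPA cannot be approximated within*

$$n^{-c}\,\mathrm{opt}^{\gamma-1}\qquad\text{or within}\qquad n^{-c}\,(|\mathcal P|+|\mathcal N|)^{-\eta}.$$

*This remains true if the output may be a union of $n^c$ members of $H$. If instead Clause $\subseteq C\subseteq H$, the same holds for $C/H$-MNA, with intersections in place of unions.*

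A monomial can accept a single point, so the ratio $\mathrm{opt}^{-1}$ is achievable and the first exponent is optimal. Theorem 2 also shows that, unless RP = NP, monomials are neither $n^{-c}$-heuristically NFP learnable nor agnostically learnable by a locally small class (Corollary 10).

For each class in Section 1.1 and each kind of one-sided error, these results determine whether a locally small hypothesis class can help. Table 1 gives the answers.

*Table 1.* "Hard" means that the bounds of Theorem 3 hold for every locally small $H\supseteq C$, unless ZPP = NP. "In P" means that a known algorithm achieves ratio 1 with some locally small $H$.

| Class $C$ | $C/H$-MPA | $C/H$-MNA |
|---|---|---|
| Monomial, $k$-CNF, $k$-term DNF | Hard | In P |
| Clause, $k$-DNF, $k$-clause CNF | In P | Hard |
| Halfspace, $\cap^k$Halfspace, Decision List | Hard | Hard |
| $k$-term MP, $k\ge2$ | Hard | Hard |
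| XOR | In P | In P |

Theorem 3 does not contain all of Theorem 10 of Bshouty and Burroughs. General polynomial-size circuits, and even polynomial-size CNF formulas, are not locally small. Also, the monomial in our instances accepts only an inverse polynomial fraction of $\mathcal P$. Consequently our optimal exponent is in terms of $\mathrm{opt}$ and not $|\mathcal P|$, and our learning bounds use an inverse polynomial $\epsilon$.

Section 2 gives examples of locally small classes and states the PCP theorem that we use. Section 3 proves the negative results. Section 4 completes the table and gives a dichotomy for unate classes.

## 2. Preliminaries

### 2.1. General results for locally small classes

Call a class *projection-closed* if it is closed under substituting constants and variables for variables, and under adding irrelevant variables.

**Lemma 4.** *Let $G$ be projection-closed, and suppose that $G_v$ has VC-dimension polynomial in $v$. Then $G$ is locally small. For every $0<\beta<1$, so is the class of circuits with at most $2^{(\log n)^\beta}$ gates, each of which applies a member of $G$ to inputs and earlier gates.*

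**Proof:** By Sauer's lemma, a class of VC-dimension $D$ on $2^v$ points has at most $(2^v+1)^D$ members. Hence $\log|G_v|=O(v^d)$ for some $d$. Every restriction of a member of $G$ to $v$ variables lies in $G_v$, which proves the first claim.

Now restrict a circuit with $r$ gates to $v$ variables. Each gate, together with its wiring, is described by a member of $G_{v+r}$. The logarithm of the number of restrictions is therefore
$$O\bigl(r(v+r)^d\bigr)\le v^d\,2^{O((\log n)^\beta)}.$$
This meets Definition 1 with any exponent strictly between $\beta$ and 1. □

The *dual* of a function $f$ is $x\mapsto 1-f(\bar x)$. Taking duals exchanges monomials with clauses and unions with intersections, and it preserves local smallness. Complementing all examples and labels turns an MNA instance into an MPA instance for the dual classes. It is therefore enough to treat MPA.

### 2.2. Proving non-approximability results

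A *$q$-ary constraint system* has a set $V$ of unknowns, an alphabet $\Sigma$, and a list $E$ of constraints. Each constraint consists of an ordered tuple of $q$ distinct unknowns and a set of satisfying tuples in $\Sigma^q$. The *value* of the system is the largest fraction of constraints satisfied by one assignment $V\to\Sigma$.

**Theorem 5** (Dinur et al., 2011). *For every $0<\beta'<1$ there are a constant $q$ and a polynomial-time reduction from formulas of length $s$ to $q$-ary constraint systems with $\log|\Sigma|=O((\log s)^{\beta'})$, such that satisfiable formulas give value 1 and unsatisfiable formulas give value at most $2^{-\Omega((\log s)^{\beta'})}$.*

We use this theorem in the following form. Given any constant $a_0$, we can choose an integer $\kappa=2^{\Theta((\log s)^{\beta'})}$ and a constant $a_1$ such that

$$|\Sigma|\le\kappa^{a_1},\qquad\text{and unsatisfiable formulas give value at most }\kappa^{-a_0}.\tag{1}$$

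To do so, take the constant in the exponent of $\kappa$ small enough. The arity $q$ does not depend on $a_0$.

**Lemma 6.** *Suppose that each unknown $x$ has lists $L_1(x),\dots,L_q(x)\subseteq\Sigma$, each of size at most $L$. Call a constraint on $(x_1,\dots,x_q)$ covered if it has a satisfying tuple in $L_1(x_1)\times\dots\times L_q(x_q)$. Then the fraction of covered constraints is at most $(qL)^q$ times the value of the system.*

**Proof:** Independently assign each $x$ a uniform element of $\bigcup_jL_j(x)$, or an arbitrary symbol if this union is empty. Each covered constraint is satisfied with probability at least $(qL)^{-q}$. □

## 3. Negative results

We first outline the proof of Theorem 2. A positive example describes many constraints together with a satisfying tuple for each, as in the clique reduction of Feige et al. (1996). This information is divided among *stations*. Each station holds some unknowns, called its question, and their values, called its label. Every label carries a random tag, and changing a tag produces a negative example.

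A hypothesis that accepts a positive example and rejects most of its altered copies must in effect know the tags. Attaching random strings to the parts of a witness, and charging a description for each string it knows, is an idea used by Ilango, Loff, and Oliveira (2020) and by Hirahara (2022). A global count does not work here, because a member of $H_n$ may be long enough to store every tag.

We instead count tags on *grids*, which contain many examples but involve few variables. The count shows that a station's label usually lies in a short list determined by only $d$ of the grid's coordinates. The stations are arranged so that some constraint is then hidden from all the stations that share it, except for the one unknown that each holds. Their lists give a good assignment to the constraint system.

### 3.1. The reduction

Fix $d$, $\beta$ and $\gamma$. Let $\beta'=(1+\beta)/2$, and let $q$ be given by Theorem 5. Put

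$$a_0=q(2d^2+7d+4)+3 .$$

Map the formula $\varphi$, of length $s$, to a system $(V,\Sigma,E)$ satisfying (1). Throughout, $s$ is sufficiently large.

**Tests and stations.** Fix a prime $p>qd$. A *test* is an element $\tau=(\tau_0,\tau_1)$ of $\mathbb Z_p^2$. A *station* is an element of $\{1,\dots,q\}\times\mathbb Z_p$. The $j$th station of $\tau$ is $(j,\tau_0+j\tau_1)$, and we say that $\tau$ *meets* these $q$ stations. This is the familiar design of lines over a finite field. We use three of its properties:

- There are $p^2$ tests and $qp$ stations.
- Each station meets $p$ tests.
- Two distinct stations meet at most one common test.

**Contexts, questions and labels.** We take $B$ copies of this design, where

$$B=\lceil c_1\log s/\log\kappa\rceil,\qquad m=\kappa^B,$$

and $c_1$ is a constant chosen below. A *context* $\omega=(\omega_1,\dots,\omega_B)$ places a constraint from $E$ on every test of every copy. A *filling* of $\omega$ chooses a satisfying tuple for each of these constraints. We do not require different tuples to agree on common unknowns. A context has at most

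$$\Gamma=|\Sigma|^{qp^2B}$$

fillings.

Consider station $i=(j,z)$ in copy $b$. Its *question* is the element of $V^p$ that lists the $j$th unknowns of the constraints on its $p$ tests. Its *label* is the element of $\Sigma^p$ that lists the $j$th entries of their chosen tuples. Given the context, the labels determine the filling.

**Tags.** Put

$$S=p+B-1,\qquad M=\kappa^{2d+5},$$

and let $t$ be the least integer with $2^t\ge2mM^S\Gamma$. For each copy $b$, station $i$, question $u$ and label $\lambda$, choose an independent uniform string

$$\mathrm{tag}(b,i,u,\lambda)\in\{0,1\}^t .$$

A *name* consists of the binary encoding of a label followed by a $t$-bit tag field. Its length is $\ell=p\lceil\log|\Sigma|\rceil+t$.

**Variables.** For each triple $(b,i,u)$ there is a *block* of $2\ell$ Boolean variables $z_{r,0},z_{r,1}$, for $1\le r\le\ell$. To *write* a name $w$ in the block is to set $z_{r,w_r}=1$ and $z_{r,1-w_r}=0$ for every $r$. The number of variables is

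$$n=2\ell Bqp\,|V|^p .$$

**Examples.** Each filled context gives a positive example. For every $(b,i)$, with question $u$ and label $\lambda$, write $\lambda$ followed by $\mathrm{tag}(b,i,u,\lambda)$ in block $(b,i,u)$. Set all variables in the other blocks to 1.

A *forgery* of this example is obtained by choosing one pair $(b,i)$ and replacing its tag by a different $t$-bit string.

Draw $m$ contexts independently and uniformly. Let $\mathcal P$ contain the examples for all fillings of these contexts. Let $\mathcal N$ contain all forgeries of each member of $\mathcal P$, counted with multiplicity.

**Sizes.** For large $s$ we have $B\ge p$. Thus $M^S\le m^{4d+10}$, and (1) gives $\Gamma\le m^{a_1qp^2}$. Moreover,

$$|\mathcal P|\le m\Gamma,\qquad|\mathcal N|\le Bqp\,2^t\,|\mathcal P| .$$

Hence $|\mathcal P|+|\mathcal N|\le m^a$ for a constant $a$ that depends only on $d$ and $\beta$. Since $s^{c_1}\le m\le\kappa s^{c_1}$, the reduction takes polynomial time.

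Both $B$ and $\ell$ are $O(\log s)$. Therefore $n\le s^{c_0}$ for large $s$, where $c_0$ does not depend on $c_1$. We choose $c_1=2c_0(d+2)/\gamma$, which gives

$$n^{d+2}\le m^{\gamma/2}.\tag{2}$$

Finally, $n$ tends to infinity with $s$. Since $\beta'>\beta$, the quantities $B$, $S$, $\ell$, $\log|E|$ and $R(n)$ are all $\kappa^{o(1)}$.

**Lemma 7.** *If $\varphi$ is satisfiable, then some monotone monomial $f$ has $\mathrm{FP}(f)=0$ and $\mathrm{TP}(f)\ge m$.*

**Proof:** Fix an assignment that satisfies every constraint. For each block $(b,i,u)$, let $\lambda$ list the values assigned to $u$, and let $w$ be the name formed from $\lambda$ and its correct tag. Include in $f$ the variables $z_{r,w_r}$ of that block.

Then $f$ accepts an example or a forgery exactly when every written name equals the name chosen for its block. A forgery has an incorrect tag, so it is rejected. In each sampled context, the filling given by the assignment is accepted. □

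### 3.2. Few labels occur on a grid

In this subsection and the next, we consider the examples of all contexts, whether or not they were sampled.

Say that $h$ *certifies* a positive example $x$ if $h(x)=1$ and, for every $(b,i)$, at most $m$ of the $2^t$ settings of the tag field at $(b,i)$ are accepted by $h$, with the rest of $x$ unchanged. If $h$ accepts $x$ without certifying it, then $h$ accepts at least $m$ forgeries of $x$. Therefore

$$\mathrm{TP}(h)\le|\{x\in\mathcal P\mid h\text{ certifies }x\}|+\mathrm{FP}(h)/m.\tag{3}$$

Fix a pair $(b,i)$. The *view* of a context at $(b,i)$ consists of the question at $(b,i)$ and the constraints on those tests of copy $b$ that do not meet $i$. The rest of the context is described by $S$ *coordinates*:

- one for each of the $p$ tests that meet $i$ in copy $b$, whose value is a constraint consistent with the question;
- one for each of the other $B-1$ copies $b'$, whose value is all of $\omega_{b'}$.

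Given the view, the coordinates of a uniformly random context are independent.

A *grid of width $W$ at $(b,i)$* consists of a view and a sequence of $W$ possible values for each coordinate, with repetitions allowed. Each index vector $\mathbf k\in\{1,\dots,W\}^S$ selects a context $\omega^{\mathbf k}$ of the grid. Put

$$\sigma=\lfloor\kappa^{\gamma/(2qp)}\rfloor .$$

**Lemma 8.** *With probability at least $9/10$ over the tags, the following holds for every $h\in H_n$, every $(b,i)$, and every grid of width $W\in\{1,M\}$ at $(b,i)$. Among the examples that $h$ certifies and whose contexts lie in the grid, at most $\sigma W^d$ distinct labels occur at $(b,i)$.*

**Proof:** Fix a grid, and let $u$ be its question at $(b,i)$. Any other station in copy $b$ shares at most one test with $i$, so it has at most $W$ questions on the grid. A station in another copy also has at most $W$ questions.

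Hence all examples and forgeries of the grid equal 1 outside a set $U$ of at most $2\ell BqpW$ variables. This set does not depend on the tags. By local smallness, fixing the variables outside $U$ to 1 leaves at most $2^{W^d\kappa^{o(1)}}$ restrictions of members of $H_n$. Fix one such restriction $h'$.

Condition on all tags except those of block $(b,i,u)$. A *frame* is a positive example of the grid with the tag field at $(b,i)$ left blank. The frames are now fixed, and there are at most $M^S\Gamma$ of them.

Call a pair $(\lambda,w)\in\Sigma^p\times\{0,1\}^t$ *selected* if some frame with label $\lambda$ at $(b,i)$ has at most $m$ completions accepted by $h'$, and $w$ is one of them. There are at most $mM^S\Gamma\le2^{t-1}$ selected pairs, and they do not depend on the remaining tags.

If a hypothesis with restriction $h'$ certifies an example of the grid with label $\lambda$, then $(\lambda,\mathrm{tag}(b,i,u,\lambda))$ is selected. The events that these pairs are selected are independent for different $\lambda$, and their probabilities sum to at most $1/2$. So, for any positive integer $T$, the probability that at least $T$ of them occur is at most $2^{-T}$.

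A grid is specified by $(b,i)$ and $W$ contexts with a common view. Thus there are at most
$$Bqp\,|E|^{p^2BW}\le2^{W\kappa^{o(1)}}$$
grids of width $W$. Take $T=\sigma W^d$ and sum over all grids and restrictions. For each of the two widths, the failure probability is at most $2^{W^d(\kappa^{o(1)}-\sigma)}$, which tends to 0. □

We call the tags *good* if they satisfy the conclusion of Lemma 8.

### 3.3. Few contexts have a certified example

For $h\in H_n$, let $A_h$ be the set of contexts in which $h$ certifies at least one example.

**Lemma 9.** *If $\varphi$ is unsatisfiable and the tags are good, then for every $h\in H_n$ the set $A_h$ contains at most a fraction $1/m$ of all contexts.*

**Proof:** Suppose that $A=A_h$ has density greater than $1/m=\kappa^{-B}$. We derive a contradiction in four steps.

*Step 1: Restricting the contexts.* We begin with a standard density argument, used for example by Göös et al. (2016). For a set $F$ of copies and a value $\zeta$ of $\omega_F$, let $\delta(F,\zeta)$ be the density of $A$ among the contexts with $\omega_F=\zeta$. Choose $(F,\zeta)$ to maximize $\delta(F,\zeta)\kappa^{-|F|}$.

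This quantity exceeds $\kappa^{-B}$ when $F$ is empty. It is at most $\kappa^{-B}$ when $F$ contains every copy. Hence some copy $b$ lies outside the chosen $F$, and we fix such a $b$.

Let $\mu$ be the uniform distribution on contexts with $\omega_F=\zeta$. Let $g=\mathbf 1_A/\delta(F,\zeta)$, and let $\nu$ be the distribution with density $g$ with respect to $\mu$. By maximality,

$$\mathbf E_\mu[g\mid\omega_K]\le\kappa^{|K|}\qquad\text{for every set $K$ of copies.}\tag{4}$$

For each $\omega\in A$, fix one certified example in that context. Let $\lambda_i(\omega)$ be its label at $(b,i)$. Outside $A$, define $\lambda_i$ arbitrarily.

*Step 2: Defining short lists.* Fix a station $i$, and let $y=y_i(\omega)$ be the view at $(b,i)$. Given $y$, the $S$ coordinates are still independent under $\mu$; those corresponding to copies in $F$ are constant. For a set $J$ of coordinates, write $\omega|_J$ for their values, and define

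$$w_J(y,\omega|_J,\lambda)=\mathbf E_\mu\bigl[\,g\cdot\mathbf 1[\lambda_i=\lambda]\ \bigm|\ y,\ \omega|_J\,\bigr].$$

The pair $(y,\omega|_J)$ is determined by copy $b$ and at most $|J|$ other copies. So (4) gives

$$\sum_\lambda w_J(y,\omega|_J,\lambda)\le\kappa^{|J|+1}.\tag{5}$$

Put $\theta=\kappa^{-2}M^{-d}$. For $|J|\le d$, define

$$\mathcal L_{i,J}(\omega)=\{\lambda\mid w_J(y,\omega|_J,\lambda)\ge\theta\}.$$

This list depends only on $y_i(\omega)$ and $\omega|_J$. By (5), its size is at most

$$L=\kappa^{d+1}/\theta=\kappa^{2d^2+6d+3}.$$

*Step 3: The label is usually in a list.* Call $\omega$ *bad for $i$* if $\lambda_i(\omega)$ belongs to none of the lists $\mathcal L_{i,J}(\omega)$ with $|J|\le d$. Let $\rho$ be the probability of this event under $\nu$. We claim that $\rho\le4/\kappa$.

Let $g'$ equal $g$ on the contexts that are bad for $i$, and 0 elsewhere. Then $\mathbf E_\mu[g']=\rho$. Choose a random grid of width $M$ at $(b,i)$ as follows. Draw the view according to $\mu$. Then draw $M$ values for each coordinate, all independently, from its conditional distribution under $\mu$. Each $\omega^{\mathbf k}$ has distribution $\mu$. Put

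$$X_\lambda=M^{-S}\sum_{\mathbf k}g'(\omega^{\mathbf k})\,\mathbf 1[\lambda_i(\omega^{\mathbf k})=\lambda].$$

We have $\mathbf E\sum_\lambda X_\lambda=\rho$. Since the tags are good, at most $\sigma M^d\le\kappa M^d$ of the $X_\lambda$ are nonzero on any grid. The Cauchy–Schwarz inequality gives

$$\rho^2\le\mathbf E\Bigl(\sum_\lambda X_\lambda\Bigr)^2\le\kappa M^d\ \mathbf E\sum_\lambda X_\lambda^2.\tag{6}$$

The sum $\sum_\lambda X_\lambda^2$ is the average, over pairs of index vectors $(\mathbf k,\mathbf k')$, of

$$g'(\omega^{\mathbf k})\,g'(\omega^{\mathbf k'})\,\mathbf 1[\lambda_i(\omega^{\mathbf k})=\lambda_i(\omega^{\mathbf k'})].$$

At most a fraction $M^{-|J|}$ of the pairs agree exactly on a given set $J$ of coordinates. For such a pair, the two contexts are independent given their common view and their common values on $J$. Since $g'\le g$, the expectation of the displayed product is at most

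$$\mathbf E_\mu\bigl[g'(\omega)\,w_J(y,\omega|_J,\lambda_i(\omega))\bigr].$$

If $|J|\le d$, this is at most $\rho\theta$, because $g'$ is supported on bad contexts. For larger $J$ it is at most $\rho\kappa^{|J|+1}$, by (5). There are at most $S^r\le\kappa^r$ sets $J$ of size $r$. Hence

$$\mathbf E\sum_\lambda X_\lambda^2\le\rho\theta\sum_{r\le d}\Bigl(\frac{\kappa}{M}\Bigr)^r+\rho\kappa\sum_{r>d}\Bigl(\frac{\kappa^2}{M}\Bigr)^r\le2\rho\Bigl(\theta+\frac{\kappa^{2d+3}}{M^{d+1}}\Bigr).$$

Substituting in (6), we obtain

$$\rho\le2\kappa M^d\theta+\frac{2\kappa^{2d+4}}{M}=\frac4\kappa,$$

as claimed.

*Step 4: Decoding an assignment.* There are $qp$ stations. With $\nu$-probability at least $1-4qp/\kappa\ge1/2$, a context is bad for none of them. The number of ways to choose, for each station $i$, a set $J_i$ of at most $d$ coordinates is at most $(S+1)^{dqp}\le\kappa/2$. So there is one fixed choice such that

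$$\Pr_\nu\bigl[\lambda_i(\omega)\in\mathcal L_{i,J_i}(\omega)\text{ for every }i\bigr]\ge1/\kappa.\tag{7}$$

Together, the sets $J_i$ contain at most $dqp<p^2$ tests of copy $b$. Choose a test $\tau$ that belongs to none of them, and let $i_1,\dots,i_q$ be its stations. Let $e$ denote the constraint placed on $\tau$ in copy $b$. Every label at $i_j$ has one entry that corresponds to $\tau$. Let $L_j\subseteq\Sigma$ be the set of these entries over all labels in $\mathcal L_{i_j,J_{i_j}}(\omega)$.

Let $\mathcal E$ be the event that $e$ has a satisfying tuple in $L_1\times\dots\times L_q$. For $\omega\in A$, the labels $\lambda_i(\omega)$ come from a single filling. Thus (7) gives $\nu(\mathcal E)\ge1/\kappa$. The event $\mathcal E$ depends only on copy $b$ and at most $qd$ other copies, so (4) gives

$$1/\kappa\le\nu(\mathcal E)\le\kappa^{qd+1}\mu(\mathcal E).\tag{8}$$

Now fix every part of the context except $e$. Under $\mu$, the constraint $e$ is still uniform in $E$, because $b\notin F$. The view at $(b,i_j)$ depends on $e$ only through the $j$th unknown of $e$. The values on $J_{i_j}$ do not depend on $e$, because $\tau\notin J_{i_j}$. Therefore $L_j$ is a function of the $j$th unknown of $e$ alone, and $|L_j|\le L$.

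By Lemma 6 and (1), the conditional probability of $\mathcal E$ is at most $(qL)^q\kappa^{-a_0}$. Averaging, and using $q\le\kappa$, we get

$$\kappa^{qd+1}\mu(\mathcal E)\le\kappa^{qd+1+q(2d^2+6d+4)-a_0}=\kappa^{-2}.$$

This contradicts (8). □

### 3.4. Non-approximability and learning

**Proof of Theorem 2:** The size bounds were proved in Section 3.1, and part 1 is Lemma 7.

For part 2, suppose that $\varphi$ is unsatisfiable, and fix good tags. The $m$ sampled contexts are independent of the tags. By Lemma 9, for a fixed $h$ the probability that at least $r$ of them lie in $A_h$ is at most

$$\binom mr m^{-r}\le\frac1{r!}\le2^{1-r}.$$

Definition 1 with $v=n$ gives $|H_n|\le2^{n^{d+1}}$. Take $r=n^{d+2}$. With probability at least $9/10$, every $h\in H_n$ has fewer than $n^{d+2}$ sampled contexts in $A_h$.

A single context is a grid of width 1 at each pair $(b,i)$. Since the tags are good, the examples that $h$ certifies in that context use at most $\sigma$ labels at each pair. The labels determine the example, so there are at most $\sigma^{Bqp}\le m^{\gamma/2}$ such examples.

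By (2), every $h\in H_n$ certifies at most $n^{d+2}m^{\gamma/2}\le m^\gamma$ members of $\mathcal P$. Inequality (3) now gives part 2, with probability at least $(9/10)^2>2/3$. □

**Proof of Theorem 3:** Let $\eta=1/(2a)$, and put

$$\gamma_0=\min(\gamma,1/2),\qquad\gamma'=\gamma_0/(2c+2).$$

Apply Theorem 2 with $\gamma'$, and run the supposed approximation algorithm on the resulting sample. It outputs a union of at most $n^c$ members of $H$. Accept $\varphi$ if one of these members has no false positives and accepts more than $m^{\gamma'}$ positive examples.

Suppose that $\varphi$ is satisfiable. Then $\mathrm{opt}\ge m$. With either ratio, the union accepts at least $n^{-c}m^{\gamma_0}$ positive examples and no negative example. Since $n\le m^{\gamma'}$, one of its members accepts at least

$$n^{-2c}m^{\gamma_0}\ge m^{2\gamma'}>m^{\gamma'}$$

positive examples. So we always accept. If $\varphi$ is unsatisfiable, we reject with probability at least $2/3$.

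Thus NP $\subseteq$ coRP. This implies NP = RP (Ko, 1982), and hence NP = ZPP. The statement for MNA follows by duality. □

An *agnostic learner* for $C$ by $H$ receives labeled examples from an arbitrary distribution. In time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$, it finds a member of $H$ whose error exceeds the best error in $C$ by at most $\epsilon$.

**Corollary 10.** *Let $H$ be locally small and let $c>0$. Unless RP = NP, Monomial has no $n^{-c}$-heuristic NFP learner by $H$ and no agnostic learner by $H$.*

**Proof:** Apply Theorem 2 with $\gamma=1/(c+2)$. Reject if $\mathcal P$ is empty. Otherwise take $\epsilon=1/(2|\mathcal P|+2|\mathcal N|)$ and $\delta=1/3$. Run a heuristic learner on the uniform distributions over $\mathcal P$ and $\mathcal N$, or an agnostic learner on the uniform distribution over the whole labeled sample.

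If $\varphi$ is satisfiable, then with probability at least $2/3$ either learner returns $h$ with

$$\mathrm{TP}(h)-\mathrm{FP}(h)\ge n^{-c}m-\tfrac12\ge m^{2\gamma}-\tfrac12>m^\gamma .$$

If $\varphi$ is unsatisfiable, then with probability at least $2/3$ every $h\in H_n$ has $\mathrm{TP}(h)-\mathrm{FP}(h)\le m^\gamma$. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). □

## 4. When a larger hypothesis class helps

The tractable entries of Table 1 come from two known algorithms, which we recall for completeness. The first is due to Valiant (1984). The second is a form of Theorem 28 of Bshouty and Burroughs (2005).

**Lemma 11.** *If $C\subseteq k$-DNF or $C=$ XOR, then $C/H$-MPA is in P for some locally small $H\supseteq C$. If $C\subseteq k$-CNF or $C=$ XOR, the same holds for $C/H$-MNA.*

**Proof:** For $C\subseteq k$-DNF, output the disjunction of all terms with at most $k$ literals that reject every negative example. It accepts every point accepted by a $k$-DNF with no false positives.

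For XOR, reject exactly the points in the affine span of $\mathcal N$ over $\mathbb F_2$. An affine function that vanishes on $\mathcal N$ vanishes on this span, so the output is at least as good as any such function.

The hypothesis classes are $k$-DNF and the complements of solution sets of affine systems. Both are locally small by Lemma 4. The MNA statements follow by duality. □

The remaining entries follow from Theorem 3. Each class marked hard for MPA contains all monomials, and each class marked hard for MNA contains all clauses. For $k$-term MP, note that a clause is the XOR of the constant 1 and a monomial.

The same two alternatives cover a more general family of classes. A function is *unate* if it becomes monotone after some of its variables are negated.

**Corollary 12.** *Let $C$ be a class of unate functions that contains the constants. Suppose that $C$ is closed under fixing, negating and permuting variables, and under adding irrelevant variables. Then one of the following holds.*

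1. *For some $k$, we have $C\subseteq k$-DNF, and $C/k$-DNF-MPA is in P.*
2. *For every locally small $H\supseteq C$, the bounds of Theorem 3 hold for $C/H$-MPA, unless ZPP = NP.*

**Proof:** If the prime implicants of the members of $C$ have bounded length, then the first alternative holds by Lemma 11.

Otherwise, take a member of $C$ with a prime implicant of length $r$, for $r$ arbitrarily large. Negate variables to make the function monotone, and set all variables outside that implicant to 0. What remains is the conjunction of $r$ variables. The closure properties now give Monomial $\subseteq C$, and Theorem 3 applies. □
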